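# A Sharp Sensing Threshold for All-Time Multi-Agent Safety in the Presence of Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $N$ planar agents can remain collision-free forever and settle near well-separated goals, although their motion and their measurements are both corrupted by white noise. Each agent is driven by a common wind and by an independent gust of intensity $\sigma^2>0$. Its proximity sensor responds to the inverse gap to nearby agents, with gain $\kappa$ and noise intensity $\rho^2$. The answer depends only on $\beta=\kappa/(\sigma\rho)$. If $\beta<1$, every causal protocol fails with probability one, even if it is centralized and has unbounded inputs. If $\beta\ge1$, a linear protocol without communication succeeds with probability one when displacements can be commanded directly. Its sampled version for forward-only unicycles succeeds with probability arbitrarily close to one, using inputs that are necessarily unbounded over time. For $\beta>1$, the best exponent with which the frequency of near misses can decay in the clearance is $\beta-1$.

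## I. Introduction

A basic requirement in multi-agent coordination is that the agents reach their goals and never collide. Potential fields and vector fields [2], [3] are attractive for this task because each agent needs only local information. Their guarantees, however, depend on how uncertainty is modeled.

One option is to assume *bounded errors*. Safety can then be enforced by tightening the constraints, as with measurement-robust barrier functions [4].

A second option is to use *Gaussian processes*. Sharp conditions are known for consensus under such noise [5], but they do not address collisions. With exact state feedback, reciprocal barrier functions give safety with probability one [6], [7]. So, Clark and Fan [7] show that the deciding factor is how fast the input diverges at the boundary. With noisy measurements, the guarantees in [8], [9] cover finite horizons.

Garg, Han and Panagou [1] posed the all-time problem for unicycles subject to both wind and sensor noise, and named spatially varying wind as a next step. Their safety argument applies a $3\sigma$ bound on the Kalman filter error at all times simultaneously. The output-feedback result in [6] rests on a similar uniform bound. Such a bound is not available in general, since a nondegenerate stationary Kalman error is almost surely unbounded. The question therefore remains: which sensors, if any, make all-time safety possible?

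We answer this question for agents that each feel an independent gust in addition to the common wind. The borderline sensors are those that measure inverse distance with additive noise, the usual idealization of a triangulation sensor. The contributions are:

1. an exact threshold, the same for every $N\ge2$, below which no protocol can be safe and settle at the goals;
2. distributed linear protocols that succeed at and above the threshold, with a unicycle implementation that succeeds with probability $1-\delta$;
3. above the threshold, the optimal exponent of the near-miss frequency and a bound on the goal error that does not depend on $N$.

Thus nonlinear filtering and communication cannot improve on the threshold obtained by feeding the *unfiltered* repulsive signal to the velocity.

Our closed loops are diffusions with logarithmic repulsion, whose boundary behavior is known in closely related geometries [10], [11]. The main new step is the converse for arbitrary output feedback. It starts from the balance between information gain and Fisher information in nonlinear filtering [12]. We combine a version of this balance with the boundary Hardy inequality [13] and a logarithmic estimate in the manner of Moser [14].

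Section II gives the model and the main theorem. Section III designs and analyzes the protocols, and Section IV proves the converse. Section V contains a numerical example and Section VI concludes.

## II. Modeling and Problem Statement

Consider $N\ge2$ disks of unit diameter, with centers $r_i\in\mathbb R^2$ and headings $\theta_i$, that move according to
$$
dr_i=u_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix}dt+dw_i,\qquad d\theta_i=\omega_i\,dt,\qquad w_i(t)=\bar wt+SW_0(t)+\sigma W_i(t).\tag{1}
$$
Here $u_i\ge0$, the mean wind $\bar w$ is known, $S$ is any $2\times2$ matrix, and $\sigma>0$. The wind in [1] corresponds to $\sigma=0$. The headings carry no noise and are assumed known.

Let $h_{ij}=|r_i-r_j|-1$ be the gap between two agents, and let $n_{ij}=(r_i-r_j)/|r_i-r_j|$. The free space is $\mathcal D=\{r\in\mathbb R^{2N}:\text{all }h_{ij}>0\}$. It is connected, since one can dilate a configuration and then move the disks one at a time.

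Agent $i$ measures its position and a repulsive field:
$$
dy_i=r_i\,dt+\nu\,dV_i,\qquad dz_i=G_i(r)\,dt+\rho\,dV_i',\tag{2}
$$
$$
G_i(r)=\kappa\sum_{j\ne i}g(h_{ij})\,n_{ij},\qquad g(h)=\Big(\frac1h-\frac1\ell\Big)_+ .
$$
The sensing range $\ell$ and the noise levels $\nu,\rho$ are positive, and $\kappa\ge0$. All the $W_i,V_i,V_i'$ are independent standard planar Brownian motions. With $Y=(y/\nu,z/\rho)$ and $H(r)=(r/\nu,G(r)/\rho)$, equation (2) reads $dY=H(r)dt+dV$, where $V$ collects the measurement noises.

Define
$$
\beta=\frac{\kappa}{\sigma\rho}.
$$
The gusts close a gap $h$ in a time of order $h^2/\sigma^2$. Averaging the signal $\kappa/h$ over this time gives the signal-to-noise ratio $\beta$, whatever the value of $h$.

**Protocols.** Write $r(t)=r(0)+a(t)+w(t)$, so that $a$ is the commanded displacement. A *protocol* is a measurable causal map from the record $Y$, and possibly an independent random seed, to continuous paths $a$ with $a(0)=0$. It may depend on $r(0)$ and on all parameters. This class includes centralized controllers with unlimited memory and speed.

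A protocol is *distributed* if $a_i$ uses only the measurements $(y_i,z_i)$. It is a *unicycle protocol* if $a$ is generated through (1) by piecewise constant inputs $u_i\ge0$ and $\omega_i$.

An *execution* is a weak solution of the closed loop up to its lifetime $\tau$, the limit of the exit times from compact subsets of $\mathcal D$. We write $\tau_\varepsilon$ for the first time at which some gap is at most $\varepsilon$.

**Objectives.** As in the simulations of [1], the goals $r_{gi}$ lie outside each other's sensing range. Specifically, for some $R>0$,
$$
|r_{gi}-r_{gj}|\ge1+\ell+2R\quad(i\ne j).
$$
Let $\mathcal K=\{r:|r_i-r_{gi}|\le R\text{ for all }i\}$. A trajectory is *safe* if $\tau=\infty$. It *settles* if it spends a positive fraction of the unit time intervals in $\mathcal K$:
$$
\limsup_{n\to\infty}\frac1n\#\{m<n:\ r(t)\in\mathcal K\text{ for all }t\in[m,m+1]\}>0.
$$
This is weaker than eventually remaining in $\mathcal K$, which makes the converse stronger. The near-miss frequency and the goal error of a safe trajectory are
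$$
F(\varepsilon)=\limsup_{n\to\infty}\frac1n\#\{m<n:\text{some gap is}\le\varepsilon\text{ during }[m,m+1]\},
$$
$$
J=\limsup_{T\to\infty}\frac1{NT}\int_0^T|r-r_g|^2dt .
$$

**Theorem 1.** *In the model above, let $r(0)\in\mathcal D$ be arbitrary.*

*(i) If $\beta<1$, then under every protocol $\mathbb P(\text{safe})<1$ and $\mathbb P(\text{safe and settles})=0$.*

*(ii) If $\beta\ge1$, then a distributed linear protocol is safe and settles almost surely. For every $\delta>0$, a distributed unicycle protocol does so with probability at least $1-\delta$.*

*(iii) Let $\beta>1$. Under every protocol, almost every trajectory that is safe and settles satisfies*
$$
\liminf_{\varepsilon\to0}\ \varepsilon^{-(\beta-1)}F(\varepsilon)>0 .
$$
*For every $b\in(1,\beta)$, the protocols in (ii) can be chosen so that, with the same probabilities, $F(\varepsilon)=O(\varepsilon^{b-1})$ and $J$ obeys the bound (7) below, which does not depend on $N$.*

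Throughout, $I_b(\varepsilon)=\int_\varepsilon^1h^{-b}dh$.

## III. Robust Coordination: Design and Analysis

### A. Control design

Feeding $z_i$ to the displacement with gain $k$ produces a repulsion of size $k\kappa/h$. It also raises the noise intensity to $\sigma^2+k^2\rho^2$. Safety is governed by the ratio $2k\kappa/(\sigma^2+k^2\rho^2)$, whose maximum is $\beta$, attained at $k=\sigma/\rho$. We use two laws based on this observation, each with an attraction gain $\gamma>0$.

**Law with filtered attraction.** Starting from $\hat r_i(0)=r_{gi}$, set
$$
\begin{aligned}
da_i&=-\bar w\,dt-\gamma(\hat r_i-r_{gi})\,dt+\frac\sigma\rho\,dz_i,\\
d\hat r_i&=da_i+\bar w\,dt+\gamma(dy_i-\hat r_i\,dt).
\end{aligned}\tag{3}
$$

**Memoryless law.** With $s^2=\sigma^2+\gamma^2\nu^2$, set
$$
da_i=-\bar w\,dt-\gamma(dy_i-r_{gi}\,dt)+\frac s\rho\,dz_i .\tag{4}
$$
Its effective ratio is $b=\kappa/(s\rho)$, which takes every value in $(0,\beta)$ as $\gamma$ varies.

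Law (3) reaches the critical value $\beta=1$. Law (4) has an explicit stationary distribution.

### B. Safety analysis

Put $m(h)=\exp(-\int_h^\infty g)$, which equals $(h/\ell)e^{1-h/\ell}$ for $h\le\ell$ and $1$ for $h\ge\ell$. Let $B=\prod_{i<j}m(h_{ij})$, so that $G=\kappa\nabla\log B$.

**Lemma 1.** *Let $s,\gamma>0$ and $b\ge1$, and let $Z$ be a standard Brownian motion in $\mathbb R^{2N}$. From every point of $\mathcal D$, the solution of*
$$
dx=\big[s^2b\,\nabla\log B(x)-\gamma(x-r_g)\big]dt+\sqrt2\,s\,dZ\tag{5}
$$
*has infinite lifetime almost surely. The probability measure $\mu\propto B^b\,e^{-\gamma|x-r_g|^2/(2s^2)}dx$ on $\mathcal D$ is invariant. Moreover, $\mathbb P_\mu(\tau_\varepsilon\le1)\le C/I_b(\varepsilon)$ for small $\varepsilon$.*

*Proof.* Replace $g$ by a bounded, nonnegative Lipschitz function that equals $g$ on $[\varepsilon,\infty)$ and vanishes on $(-\infty,0]$. The modified gradient diffusion has Lipschitz drift and agrees with (5) until $\tau_\varepsilon$. It has a finite invariant measure that coincides with $\mu$ where all gaps exceed $\varepsilon$. Hence there is no explosion before $\tau_\varepsilon$, and
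$$
\mathbb P_\mu(x_t\in A,\ t<\tau_\varepsilon)\le\mu(A).\tag{6}
$$

Define
$$
\psi(h)=\int_h^\infty(1-t/\ell)_+^2\,m(t)^{-b}dt,\qquad f=\sum_{i<j}\psi(h_{ij}).
$$
Then $\psi$, $|\psi'|$ and $|\psi''+bg\psi'|$ are all at most $Cm^{-b}$. Since $|\nabla h_{ij}|^2=2$ and $0\le\Delta h_{ij}\le2$, the generator $\mathcal L$ of (5) satisfies
$$
|\mathcal L\psi(h_{ij})|\le C\,m(h_{ij})^{-b}\Big(1+|x|+\sum_{\{k,l\}\ne\{i,j\}}g(h_{kl})\Big).
$$
The density of $\mu$ cancels the factor $m(h_{ij})^{-b}$, and $gm^b$ is bounded because $b\ge1$. Therefore $f$ and $\mathcal Lf$ are $\mu$-integrable. Itô's formula up to $\tau_\varepsilon\wedge T$, together with (6), gives
$$
\psi(\varepsilon)\,\mathbb P_\mu(\tau_\varepsilon\le T)\le\mu(f)+T\mu(|\mathcal Lf|).
$$
For small $\varepsilon$ we have $\psi(\varepsilon)\ge cI_b(\varepsilon)$, which tends to infinity as $\varepsilon\to0$. This proves the stated bound and shows that $\tau=\infty$ from almost every point. Letting $\varepsilon\to0$ in (6) and comparing total masses shows that $\mu$ is invariant.

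From an arbitrary point of $\mathcal D$, the law of $x_t$ on $\{t<\tau\}$ is absolutely continuous, by Girsanov's theorem on compact sets. The Markov property gives $\mathbb P(t<\tau<\infty)=0$ for all $t>0$. Since $\tau>0$, the proof is complete. ∎

**Theorem 2.** *Law (3) with $\beta\ge1$, and law (4) with $b\ge1$, are almost surely safe from every $r(0)\in\mathcal D$.*

*Proof.* Let $dc=-\gamma c\,dt+S\,dW_0$ with $c(0)=0$. Under (4), the individual noise of agent $i$ is $\sigma W_i-\gamma\nu V_i+sV_i'$, of intensity $2s^2$. Since $B$ is invariant under common translations, $x_i=r_i-c$ solves (5). The configurations $x$ and $r$ have the same gaps, so Lemma 1 applies.

Under (3), the error $e=r-\hat r$ and the positions obey
$$
\begin{aligned}
de_i&=-\gamma e_i\,dt+S\,dW_0+\sigma\,dW_i-\gamma\nu\,dV_i,\\
dr_i&=\big[\sigma^2\beta\nabla_i\log B-\gamma(r_i-r_{gi})\big]dt+S\,dW_0+\sigma\,dW_i+\sigma\Big(dV_i'+\frac\gamma\sigma e_i\,dt\Big).
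\end{aligned}
$$
Without the term in $e_i$, the second equation reduces as before to (5), with $s=\sigma$ and $b=\beta$. The process $e$ is determined by the noises other than $V'$. Conditionally on those noises, the extra term is a Cameron–Martin shift of $V'$ on each finite interval. Such a shift preserves null sets, so safety still has probability one. ∎

### C. Analysis of convergence to the goal locations

We use two standard facts [15, Chs. 3–4], [16, Sec. 4.2]. They concern a diffusion with infinite lifetime on a connected open set, with locally Lipschitz drift and constant nonsingular noise covariance.

- If a $C^2$ function $\Psi$ is bounded below and $\mathcal L\Psi\le-1$ outside a compact set, then an invariant probability exists.
- An invariant probability, if it exists, is equivalent to Lebesgue measure. From every initial point, averages of integrable path functionals over successive unit intervals converge almost surely to their stationary means.

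**Theorem 3.** *Under the assumptions of Theorem 2, both laws settle almost surely, even with $R/2$ in place of $R$ in the definition of $\mathcal K$. Under (4) with $b>1$, almost surely $F(\varepsilon)=O(\varepsilon^{b-1})$ and*
$$
J\le\frac{\operatorname{tr}SS^T}{2\gamma}+2v\Big(1+\sqrt{-\log\big(1-e^{-R^2/(2v)}\big)}\Big)^2,\qquad v=\frac{s^2}{\gamma}.\tag{7}
$$

*Proof.* Under (4), $r$ is a nondegenerate diffusion. An invariant probability is the law of $(x_i+c)_i$, where $x\sim\mu$ and $c\sim\mathcal N(0,SS^T/(2\gamma))$ are independent.

Under (3), $(r,e)$ is a nondegenerate diffusion on $\mathcal D\times\mathbb R^{2N}$. Let $\Theta=\sum_{i<j}\phi(r_i-r_j)$ with $\phi(x)=\sqrt{1+|x|^2}$. Then
$$
\nabla\Theta\cdot\nabla h_{ij}=\sum_{k=1}^N\big(\nabla\phi(r_i-r_k)-\nabla\phi(r_j-r_k)\big)\cdot n_{ij}\ge\sqrt2 .
$$
Indeed, every term is nonnegative by convexity, and the terms $k=i,j$ together contribute at least $\sqrt2$. Also, $\nabla|r-r_g|^2\cdot\nabla h_{ij}$ is bounded where $h_{ij}\le\ell$. For large $A$, the function
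$$
\Psi=|r-r_g|^2+|e|^2-A\Theta(r)
$$
therefore satisfies $\nabla_r\Psi\cdot\nabla h_{ij}\le-1$ wherever $g(h_{ij})>0$. The first and second derivatives of $\Theta$ are bounded. Hence $\Psi$ is bounded below, and the generator of $(r,e)$ satisfies
$$
\mathcal L\Psi\le C-\frac\gamma2\big(|r-r_g|^2+|e|^2\big)-\sigma^2\beta\sum_{i<j}g(h_{ij}).
$$
The right side is at most $-1$ outside a compact subset of $\mathcal D\times\mathbb R^{2N}$, so an invariant probability exists.

For either law, nondegeneracy implies that the stationary process keeps every agent within $R/2$ of its goal for a unit time with positive probability. The ergodic theorem gives settling. Under (4), the ergodic theorem and Lemma 1 also give $F(\varepsilon)=O(\varepsilon^{b-1})$.

To prove (7), let $\Gamma=\mathcal N(r_g,vI)$ and $\Delta_0=-\log(1-e^{-R^2/(2v)})$. Since $B\le1$, with equality on $\mathcal K$,
$$
\frac{d\mu}{d\Gamma}\le\frac1{\Gamma(\mathcal K)}=e^{N\Delta_0}.
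$$
Talagrand's inequality [17] bounds the squared quadratic Wasserstein distance between $\mu$ and $\Gamma$ by $2v$ times the relative entropy, hence by $2vN\Delta_0$. Thus
$$
\mu(|x-r_g|^2)^{1/2}\le\sqrt{2vN}+\sqrt{2vN\Delta_0}.
$$
Adding the variance of $c$ and applying the ergodic theorem yields (7). ∎

In particular, no initial configuration leads to a permanent deadlock.

### D. Extension of the controller to unicycles

Laws (3) and (4) command paths of infinite length, which a unicycle can only approximate. Let $a_i^*$ be the command that the chosen law computes from the actual measurements. In (3), the filter is also driven by $a_i^*$.

Fix sampling times $0=t_0<t_1<\cdots$ tending to infinity. The agent is idle on $[t_0,t_1]$. On each later interval $[t_k,t_{k+1}]$, it turns in place during the first half and moves straight during the second half, so as to realize the displacement $a_i^*(t_k)-a_i^*(t_{k-1})$.

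**Theorem 4.** *Under the assumptions of Theorem 2, fix $r(0)\in\mathcal D$ and $\delta\in(0,1)$. There are deterministic sampling times for which, with probability at least $1-\delta$, the unicycles are safe and settle. For (4) with $b>1$, they also satisfy (7) and $F(\varepsilon)=O(\varepsilon^{b-1})$ on that event.*

*Proof.* Let $r^*=r(0)+a^*+w$. The lag $|r_i-r_i^*|$ is at most the oscillation of $a_i^*$ since the start of the preceding sampling interval. Moreover, $r^*$ is the trajectory of the unsampled loop driven by the measurement noise $V+\int(H(r)-H(r^*))dt$.

By Theorem 2, there are increasing compact sets $C_n\subset\mathcal D$, $n\ge0$, such that the unsampled trajectory stays in the interior of $C_n$ on $[0,n+1]$ with probability at least $1-\delta2^{-n-3}$. Choose $\varepsilon_n\downarrow0$ so that the closed $\varepsilon_n$-neighborhood of $C_n$ lies in $\mathcal D$ and
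$$
|H(x')-H(x)|\le\delta2^{-n-1}\quad\text{for }x\in C_n,\ |x'-x|\le\varepsilon_n .
$$
Let $T$ be the first time $t$ at which, with $n=\lfloor t\rfloor$, either $r^*\notin\operatorname{int}C_n$ or $|r-r^*|\ge\varepsilon_n$.

On $[0,T\wedge(n+1)]$, the drift of $Y$ is bounded independently of the sampling times. The map $Y\mapsto a^*$ is continuous in the uniform norm. Hence the stopped commands are tight in $C[0,n+1]$, uniformly over all schedules. We can therefore take the mesh on $[n-1,n+1]$ so small that $|r-r^*|<\varepsilon_n$ on $[n,n+1]\cap[0,T]$, except with probability $\delta2^{-n-3}$.

Now put $\tilde V_t=V_t+\int_0^{t\wedge T}(H(r)-H(r^*))$. The added drift has squared $L^2[0,\infty)$ norm at most $\delta^2/3$. By Girsanov's theorem and Pinsker's inequality, $(W,\tilde V)$ is a Brownian motion under an equivalent measure within total variation distance $\delta/2$. The unsampled trajectory $\tilde r$ driven by $(W,\tilde V)$ therefore satisfies the conclusions of Theorem 3 almost surely. It equals $r^*$ up to $T$.

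Adding the exceptional probabilities gives $\mathbb P(T<\infty)\le\delta/4+\delta/2+\delta/4$. On $\{T=\infty\}$ the agents are safe and $|r-\tilde r|\to0$. Settling and (7) pass from $\tilde r$ to $r$, and $F(\varepsilon)$ for $r$ is at most $F(2\varepsilon)$ for $\tilde r$. ∎

No uniform bound on the speeds is possible, for any $\beta$. With bounded speeds, $r_1-r_2$ is a Brownian motion with bounded drift. By Girsanov's theorem, each unit interval that starts in $\mathcal K$ then carries a collision probability bounded away from zero.

## IV. Limits of Robust Coordination

An arbitrary protocol moves the collision set in an arbitrary way. We therefore study a functional of the conditional density of the *gust*, whose evolution contains no control velocity. Diffusion increases this functional and measurements decrease it. Hardy's inequality compares the two effects wherever the collision set happens to be.

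### A. A Hardy inequality

**Lemma 2.** *Let $h(x)=|x|-1$ on $\mathbb R^2$ and $0<\varepsilon\le1/4$. For every $\varphi\in H^1(\{h<1\})$,*
$$
\int_{\varepsilon<h<1}\frac{\varphi^2}{h^2}\le4\int_{h<1}|\nabla\varphi|^2+\frac5{\varepsilon^2}\int_{0<h<\varepsilon}\varphi^2+\int_{h<1}\varphi^2 .
$$

*Proof.* Let $X=f(h)\,x/|x|$, where $f$ is continuous, vanishes for $h\le0$, is linear on $[0,\varepsilon]$, and equals $1/h-1$ on $[\varepsilon,1]$. Integration by parts on $\{h<1\}$ gives
$$
0\le\int|2\nabla\varphi-\varphi X|^2=4\int|\nabla\varphi|^2+\int\Big(2f'+\frac{2f}{1+h}+f^2\Big)\varphi^2 .
$$
The bracket is at most $1-h^{-2}$ for $\varepsilon<h<1$, and at most $5\varepsilon^{-2}$ for $0<h<\varepsilon$. ∎

### B. The risk in one time interval

**Theorem 5.** *Let $b=\max\{\beta,1/2\}$. For every $\alpha>0$ there is $c(\alpha)>0$ with the following property. If an execution of any protocol, from any $r(0)\in\mathcal K$, satisfies $\mathbb P(r\in\mathcal K\text{ on }[0,1])\ge\alpha$, then*
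$$
\mathbb P(\tau_\varepsilon\le1)\ge\frac{c(\alpha)}{I_b(\varepsilon)}\qquad\text{for all }0<\varepsilon\le\tfrac14 .
$$

*Proof.* Constants may depend on $\alpha$ and the model. They do not depend on the protocol, on $r(0)$, on $\varepsilon$, or on the parameters $\lambda$ and $n$ introduced below.

Let $\mathbb Q$ be the measure under which $Y$ and the $W_i$ are independent Brownian motions, independent of the seed. Under $\mathbb Q$, define $a$ by the protocol and put $r=r(0)+a+w$. Girsanov's theorem gives
$$
\mathbb P(A)=\mathbb E_{\mathbb Q}[L_T;A],\qquad L_t=\exp\Big(\int_0^tH(r)\cdot dY-\frac12\int_0^t|H(r)|^2\Big),\tag{8}
$$
whenever $T$ is a bounded stopping time and $A$ is an event, determined by time $T$, on which $r([0,T])$ lies in a fixed compact subset of $\mathcal D$.

*Step 1: isolating one pair.* Relabel the agents so that $r_{g1},r_{g2}$ is a closest pair of goals. Let $\xi_t=0$ for $t\le1/2$, and afterwards let $\xi_t$ be the increment of $\sigma(W_1-W_2)$ over $[1/2,t]$. For $x\in\mathbb R^2$, put $\iota x=(x/2,-x/2,0,\dots,0)$.

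Let $\mathcal G_t$ be the augmented filtration generated by the seed, $Y$, $W_0$ and $(\sigma W_i)_{i\ge1}-\iota\xi$. Under $\mathbb Q$, the process $\xi$ is independent of $\mathcal G_1$. The configuration $r^\circ=r-\iota\xi$ is $\mathcal G$-adapted.

Choose $R_1$ so that the event $E=\{r\in\mathcal K\text{ and }|\xi|\le R_1\text{ on }[0,1]\}$ has $\mathbb P(E)\ge\alpha/2$. Since $H$ is bounded on $\mathcal K$, (8) and the Cauchy–Schwarz inequality bound $\mathbb Q(E)$ below.

Put $R_2=R+R_1$. Fix $\Lambda\ge1$ so that $d=\Lambda(r_{g1}-r_{g2})$ satisfies $|d|\ge20(1+\ell+R_2)$, and let $f(t)=(\Lambda-1)\min\{2t,1\}\,r_g$. Shifting $(\sigma W_i)_{i\ge1}$ by $f$ changes neither $a$ nor $\xi$. The Cameron–Martin formula and Cauchy–Schwarz therefore give a constant $\alpha_1>0$ such that
$$
\mathbb Q(E')\ge\alpha_1,\qquad E'=\{r-f\in\mathcal K\text{ and }|\xi|\le R_1\text{ on }[0,1]\}.
$$
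Define the $\mathcal G$-stopping time
$$
\zeta=1\wedge\inf\Big\{t:\max_i|r_i^\circ(t)-f_i(t)-r_{gi}|>R+R_1\mathbf 1_{\{t>1/2\}}\Big\}.
$$
Then $\zeta=1$ on $E'$. Before $\zeta\wedge\frac12$, the configuration is bounded and all gaps are at least $\ell$.

For $1/2<t<\zeta$, let $h_t(x)=|r_1^\circ-r_2^\circ+x|-1$, and introduce the closed balls
$$
\mathcal B=\{|x+d|\le\tfrac54|d|\},\qquad\mathcal O=\{|x+d|\le\tfrac32|d|\}.
$$
The ball $\mathcal B$ contains both $\{|x|\le R_1\}$ and $\{h_t\le1\}$.

For $x\in\mathcal O$, consider the configuration $r^\circ+\iota x$. Agents 1 and 2 lie within $\frac34|d|+R_2$ of the point $\Lambda(r_{g1}+r_{g2})/2$. By the parallelogram law and the choice of the pair, every other agent is at least $\frac{\sqrt3}2|d|-R_2$ from that point. Any two other agents are at least $|d|-2R_2$ apart. Thus all gaps except $h_{12}$ exceed $\ell$, and
$$
|H(r^\circ_t+\iota x)|^2\le\frac{2\sigma^2b^2}{h_t(x)^2}+C\qquad(x\in\mathcal O,\ h_t(x)>0).\tag{9}
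$$

*Step 2: the conditional density.* For $t\le1/2$, set $H_t(x)=H(r^\circ_t)$ if $t<\zeta$. For $t>1/2$, set $H_t(x)=H(r_t^\circ+\iota x)$ if $t<\zeta$, $x\in\mathcal O$ and $h_t(x)\ge\varepsilon$. In all other cases set $H_t(x)=0$. Let $L'$ be the exponential martingale in (8) with the bounded process $H_t(\xi_t)$ in place of $H(r)$.

For an integer $n$, introduce the killing rate $k_t=n\mathbf 1_{\{h_t<\varepsilon\}}+n\mathbf 1_{\mathcal O^c}$. For $t>1/2$, define
$$
p_t(x)\,dx=\mathbb E_{\mathbb Q}\Big[L'_t\exp\Big(-\int_{1/2}^tk_s(\xi_s)ds\Big);\ \xi_t\in dx\ \Big|\ \mathcal G_t\Big].
$$
The coefficients are bounded and $\mathcal G$-progressive. Jensen's inequality over the Brownian bridge gives $\mathbb E_{\mathbb Q}\|p_{3/4}\|_{L^2}^2<\infty$. By the standard theory of filtering [18], [19], on $[3/4,1]$ the density $p$ is continuous in $L^2$, is square integrable with values in $H^1$, and solves the Zakai equation
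$$
dp=(\sigma^2\Delta p-k_tp)\,dt+p\,H_t\cdot dY.\tag{10}
$$
Its total mass is a supermartingale with mean at most one.

Abbreviate
$$
\langle X\rangle=\mathbb E_{\mathbb Q}\int_{3/4}^1\mathbf 1_{\{t<\zeta\}}\int_{\mathbb R^2}X\,dx\,dt,\qquad M_n=n\big\langle p\,\mathbf 1_{\{h_t<\varepsilon\}}\big\rangle .
$$
Let $T$ be the first time after $1/2$ at which $h_t(\xi_t)\le\varepsilon$. Using the martingale property of $L'$ and integrating the killing rate from $T$ onward gives
$$
M_n\le\mathbb E_{\mathbb Q}\Big[L_1'\,\mathbf 1_{\{T<\zeta\}}\exp\Big(-n\int_{1/2}^T\mathbf 1_{\{\xi_s\notin\mathcal O\}}ds\Big)\Big]\le1 .
$$
As $n\to\infty$, the middle expression tends to $\mathbb E_{\mathbb Q}[L'_T;A]$, where $A=\{T<\zeta,\ \xi\in\mathcal O\text{ on }[0,T]\}$. On $A$, the configuration stays in a fixed compact subset of $\mathcal D$ up to $T$, and $L'_T=L_T$. By (8),
$$
\limsup_{n\to\infty}M_n\le\mathbb P(\tau_\varepsilon\le1).\tag{11}
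$$

*Step 3: the density is not uniformly small.* For $3/4\le t<1$, let $A_t=\{t<\zeta,\ |\xi|\le R_1\text{ on }[0,t]\}$. This event contains $E'$. On $A_t$ there is no killing and $|H_s(\xi_s)|\le C$, so $\mathbb E_{\mathbb Q}[1/L_t';A_t]\le C$. Splitting according to whether $L_t'<c_0$, we obtain for any $c_0>0$
$$
\mathbb Q\big(A_t,\ p_t(\xi_t)<c_0^2\big)\le Cc_0+\frac1{c_0}\mathbb E_{\mathbb Q}\int_{|x|\le R_1}p_t\mathbf 1_{\{p_t<c_0^2\}}dx\le(C+\pi R_1^2)c_0 .
$$
Fix $c_0$ so that this is at most $\alpha_1/2$. Then $\mathbb Q(A_t,\ p_t(\xi_t)\ge c_0^2)\ge\alpha_1/2$. The variable $\xi_t$ is independent of $\mathcal G_t$ and has a uniformly bounded density. Therefore, for a constant $c_1>0$,
$$
\big\langle\mathbf 1_{\mathcal B}\mathbf 1_{\{p\ge c_0^2\}}\big\rangle\ge c_1.\tag{12}
$$

*Step 4: a concave functional.* Let $0<\lambda<\min\{c_0^2,1/e\}$ and $q=1/b\le2$. Define $\eta$ by $\eta/(\eta+\lambda)=\varepsilon^b$. Since $\varepsilon^b\le1/2$, we have $\eta\le\lambda$. For $p\ge0$, put
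$$
\vartheta(p)=\frac{p+\eta}{p+\eta+\lambda},\qquad\varphi=\vartheta^{q/2},\qquad U=\log_+\frac{p+\eta}\lambda,
$$
and define $\Phi$ by
$$
\Phi(0)=0,\qquad\Phi'(p)=\frac1\lambda\int_{\vartheta(p)}^1t^{q-2}dt .
$$
Direct calculation gives
$$
\Phi''=-\frac{\varphi^2}{(p+\eta)^2},\qquad\varphi(0)^2=\varepsilon,\qquad\Phi'(0)=\frac b\lambda I_b(\varepsilon).\tag{13}
$$
Also, $4b^2|\nabla\varphi(p)|^2=(1-\vartheta)^2|\Phi''||\nabla p|^2$. Where $U>0$ we have $\vartheta>1/2$, and hence $\vartheta^q\big(1-(1-\vartheta)^2\big)\ge1/8$. It follows that
$$
|\Phi''||\nabla p|^2\ge4b^2|\nabla\varphi|^2+\tfrac18|\nabla U|^2.\tag{14}
$$
Finally, $\vartheta(p)\ge p/(p+\lambda)$ and Fubini's theorem give
$$
0\le\Phi(p)\le\int_0^1t^{q-2}\min\Big\{\frac p\lambda,\frac t{1-t}\Big\}dt\le C\Big(1+\log_+\frac p\lambda\Big)\le C'\Big(\log\frac1\lambda+p\Big).\tag{15}
$$

*Step 5: the balance.* Fix a smooth function $\chi$ with $\mathbf 1_{\mathcal B}\le\chi\le\mathbf 1_{\mathcal O}$. Since $\Phi''$ is bounded, Itô's formula applies to $\int\chi\Phi(p_t)dx$. To justify this, mollify (10) in $x$, use the scalar formula and pass to the limit; see also [20]. The drift is
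$$
\int\Big(\sigma^2\chi|\Phi''||\nabla p|^2+\sigma^2\Phi\,\Delta\chi-\chi k_tp\,\Phi'-\tfrac12\chi|\Phi''|p^2|H_t|^2\Big)dx .
$$
The stochastic integral is a martingale, because $\Phi'$ and $H_t$ are bounded.

Integrate from $3/4$ to $\zeta$ on $\{\zeta>3/4\}$ and take expectations. Bound the terminal term and the term in $\Delta\chi$ by (15). Using $\Phi'\le\Phi'(0)$ and $|\Phi''|p^2\le\varphi^2$, we get
$$
\sigma^2\big\langle\chi|\Phi''||\nabla p|^2\big\rangle\le\tfrac12\big\langle\chi\varphi^2|H_t|^2\big\rangle+\Phi'(0)M_n+C\log\frac1\lambda .
$$
Apply Lemma 2 around the current center of the collision disk. With (9) and $\varphi\le1$, this gives
$$
\tfrac12\big\langle\chi\varphi^2|H_t|^2\big\rangle\le4\sigma^2b^2\big\langle\chi|\nabla\varphi|^2\big\rangle+\frac C{\varepsilon^2}\big\langle\varphi^2\mathbf 1_{\{0<h_t<\varepsilon\}}\big\rangle+C .
$$
The gradient term here is exactly the first term supplied by (14). Cancelling it leaves
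$$
\frac{\sigma^2}8\big\langle\mathbf 1_{\mathcal B}|\nabla U|^2\big\rangle\le\Phi'(0)M_n+\frac C{\varepsilon^2}\big\langle\varphi^2\mathbf 1_{\{0<h_t<\varepsilon\}}\big\rangle+C\log\frac1\lambda .\tag{16}
$$

Now let $n\to\infty$ with $\varepsilon$ and $\lambda$ fixed. Since $M_n\le1$, we have $\langle p\mathbf 1_{\{h_t<\varepsilon\}}\rangle\le1/n$. The function $\varphi^2$ is Lipschitz in $p$ and equals $\varepsilon$ at $p=0$. The annulus $\{0<h_t<\varepsilon\}$ has area at most $3\pi\varepsilon$. So the middle term on the right of (16) is at most $C+o(1)$.

Likewise, $U^2\le\log^2(1+p/\lambda)\le p/\lambda$, so $\langle U^2\mathbf 1_{\{h_t<\varepsilon\}}\rangle=o(1)$. The disk $\{h_t<\varepsilon\}\subset\mathcal B$ has area at least $\pi$. Poincaré's inequality on $\mathcal B$ therefore gives
$$
\int_{\mathcal B}U^2\le C\int_{\mathcal B}|\nabla U|^2+C\int_{h_t<\varepsilon}U^2 .
$$
Combining this with (11), (12) and (16), we arrive at
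$$
c_1\log^2\frac{c_0^2}\lambda\le C\,\Phi'(0)\,\mathbb P(\tau_\varepsilon\le1)+C\log\frac1\lambda .
$$
The left side grows quadratically in $\log(1/\lambda)$. Fix $\lambda$, independently of $\varepsilon$ and of the protocol, so that the left side exceeds $C+C\log(1/\lambda)$. Then (13) gives $\mathbb P(\tau_\varepsilon\le1)\ge\lambda/(bI_b(\varepsilon))$. ∎

### C. Long-run analysis

*Proof of Theorem 1.* Part (ii) and the second half of (iii) follow from Theorems 2–4.

For the converse statements, fix an execution with filtration $\mathcal F_t$, and let $b=\max\{\beta,1/2\}$. Let $D_m$ be the event that $m+1<\tau$ and $r\in\mathcal K$ on $[m,m+1]$. Call $m$ *$\alpha$-good* if $\mathbb P(D_m\mid\mathcal F_m)\ge\alpha$.

Conditionally on $\mathcal F_m$, the continuation is an execution of the protocol obtained by freezing the past record. By Theorem 5, at each $\alpha$-good $m$ a gap of at most $\varepsilon$ occurs during $[m,m+1]$ with conditional probability at least $c(\alpha)/I_b(\varepsilon)$.

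The strong law for bounded martingale differences gives
$$
\frac1n\sum_{m<n}\big(\mathbf 1_{D_m}-\mathbb P(D_m\mid\mathcal F_m)\big)\to0\quad\text{almost surely}.
$$
Hence, on almost every trajectory that is safe and settles, there is a rational $\alpha>0$ for which the $\alpha$-good indices have upper density at least $\alpha$. The same strong law, applied to the near-miss events, yields
$$
F(\varepsilon)\ge\frac{\alpha\,c(\alpha)}{I_b(\varepsilon)} .
$$
This holds first for rational $\varepsilon\le1/4$, and then for all $\varepsilon\le1/4$ by monotonicity. If $\beta>1$, then $I_\beta(\varepsilon)\le\varepsilon^{1-\beta}/(\beta-1)$, which completes (iii).

If $\beta<1$, then $I_b(0)<\infty$. Letting $\varepsilon\to0$ shows that at each $\alpha$-good $m$,
$$
\mathbb P(m<\tau\le m+1\mid\mathcal F_m)\ge c(\alpha)/I_b(0)>0.\tag{17}
$$
The sum over $m$ of the left sides has expectation at most one. So, for every rational $\alpha$, almost surely only finitely many indices are $\alpha$-good. Thus $\mathbb P(\text{safe and settles})=0$.

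Finally, under $\mathbb Q$ the continuous command $a$ is independent of the gusts, which have full support. With positive probability, $r$ therefore closely follows a path in $\mathcal D$ that reaches $r_g$ at time 1 and remains there until time 2. By (8), $\mathbb P(D_1)>0$. So for some $\alpha$ the index 1 is $\alpha$-good with positive probability, and (17) gives $\mathbb P(\text{safe})<1$. ∎

The converse uses only (9) and the boundedness of $H$ on compact subsets of $\mathcal D$. It therefore persists if one adds finitely many white-noise channels whose signals are bounded on bounded sets, such as relative positions, ranges or bearings. The case $\kappa=0$ shows that such sensors alone, including the noisy position measurements of [1], never suffice once $\sigma>0$.

## V. Numerical Example

The following values are computed from the theorems; no simulation is involved. Take $\sigma=\nu=0.1$, $S=0$, $R=1$ and $\kappa/\rho=0.3$, so that $\beta=3$.

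Law (4) with $\gamma=1$ has $v=0.02$ and $b=3/\sqrt2$. It is almost surely safe, and (7) gives $J<0.0401$ for every $N$. For comparison, the steady-state mean-square Kalman error of a single agent is $2\sigma\nu=0.02$. The near-miss frequency is $O(\varepsilon^{1.12})$. Lowering $\gamma$ brings the exponent arbitrarily close to the optimal value 2, at the cost of a larger bound on $J$.

With the same sensors, law (3) is safe and settles for every $\sigma\le0.3$. For $\sigma>0.3$, no protocol does both with positive probability.

## VI. Conclusions and Future Work

For agents with independent gusts, noisy inverse-gap sensors and separated goals, all-time safety together with settling is achievable exactly when $\kappa\ge\sigma\rho$. Distributed linear feedback attains this threshold. Above it, the same kind of feedback approaches the best near-miss exponent available to any centralized controller.

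Several questions remain. For unicycles we obtain probability $1-\delta$, with a sampling schedule whose existence is proved without an explicit rate. We do not bound the length of the transient. It would also be useful to treat gusts with continuous spatial correlation, and fixed-wing vehicles that cannot turn in place.

## References

[1] K. Garg, D. Han and D. Panagou, "Robust semi-cooperative multi-agent coordination in the presence of stochastic disturbances," arXiv:1709.01586, 2017.

[2] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, vol. 5, 1986.

[3] D. Panagou, "A distributed feedback motion planning protocol for multiple unicycle agents of different classes," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," *Conf. on Robot Learning*, 2020.

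[5] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[6] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[7] O. So, A. Clark and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430, 2023.

[8] S. Yaghoubi, G. Fainekos, T. Yamaguchi, D. Prokhorov and B. Hoxha, "Risk-bounded control with Kalman filtering and stochastic barrier functions," *IEEE Conf. on Decision and Control*, 2021.

[9] J. Zhao, Z. Cai and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[10] E. Cépa and D. Lépingle, "Diffusing particles with electrostatic repulsion," *Probab. Theory Related Fields*, vol. 107, 1997.

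[11] D. Lépingle, "Boundary behavior of a constrained Brownian motion between reflecting-repellent walls," arXiv:0910.1820, 2009.

[12] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*, Springer, 1984.

[13] H. Brezis and M. Marcus, "Hardy's inequalities revisited," *Ann. Scuola Norm. Sup. Pisa*, vol. 25, 1997.

[14] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[15] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[16] G. Da Prato and J. Zabczyk, *Ergodicity for Infinite Dimensional Systems*, Cambridge University Press, 1996.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] E. Pardoux, "Stochastic partial differential equations and filtering of diffusion processes," *Stochastics*, vol. 3, 1979.

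[19] B. L. Rozovskii, *Stochastic Evolution Systems*, Kluwer, 1990.

[20] L. Denis, A. Matoussi and L. Stoica, "$L^p$ estimates for the uniform norm of solutions of quasilinear SPDE's," *Probab. Theory Related Fields*, vol. 133, 2005.
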